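# Consistency of the MCD Estimators of Location and Shape beyond Unimodality

Claude

*Autonomous unpublished manuscript*

## Abstract

In elliptical models, the asymptotic theory of the minimum covariance determinant (MCD) estimator assumes a decreasing radial density. We determine what is really needed. The answer involves the constant $\beta_\gamma$ that divides the influence function of the MCD estimator of shape at coverage $\gamma$. Unimodality amounts to requiring that this constant increase with the trimming radius, but only its sign turns out to matter. For an arbitrary elliptical density, the MCD estimators of location and shape are jointly consistent at every coverage if and only if this constant, as a function of the radius, is nonnegative almost everywhere and vanishes on no interval. When the sign condition fails, the shape estimator is inconsistent, at any prescribed coverage, under some scale mixture of the density. For real-analytic densities, the sign condition is necessary and sufficient for the shape estimator alone to be consistent at every coverage. Under the sign condition and local continuity of the density, we also show that a zero of order $p$ at the trimming radius gives the rate $n^{-1/(2p+2)}$ and an explicit non-Gaussian limit.

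*Keywords:* Bahadur representation; elliptical distributions; Fisher consistency; MCD estimators; shape parameters; unimodality

## 1. Introduction

Given observations $\mathbf X_1,\dots,\mathbf X_n$ in $\mathbb R^k$, $k\ge2$, and a coverage $\gamma\in(0,1)$, the MCD of Rousseeuw (1985) selects $\lceil n\gamma\rceil$ observations whose covariance matrix has minimal determinant. Their mean $\hat{\boldsymbol\theta}_\gamma$ estimates location. Their covariance matrix, rescaled to have determinant one, is the shape estimator $\hat{\mathbf V}_\gamma$.

At unimodal elliptical densities, Butler et al. (1993) proved that the population MCD is unique and that the estimators are consistent. Croux & Haesbroeck (1999) obtained the influence function in the same model. Cator & Lopuhaä (2010, 2012) treated general distributions, but there uniqueness of the population MCD is a hypothesis, which they verify through the theorem of Butler et al. For the related S-functionals, Tatsuoka & Tyler (2000) extended the uniqueness theorem of Davies (1987) by relaxing ellipticity rather than unimodality. Recent work on the MCD, such as Li & Jin (2026), still assumes a decreasing radial density.

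Some restriction is to be expected, since redescending M-estimators of location can be inconsistent at symmetric multimodal laws (Freedman & Diaconis, 1982; Mizera, 1994). Yet shape is well defined for every elliptical density, and the hypothesis of sphericity says nothing about modes. As far as we know, the elliptical densities at which the MCD works have not been identified.

Our starting point is in Paindaveine & Van Bever (2014), referred to below as PVB. They showed that the influence function of $\hat{\mathbf V}_\gamma$ is inversely proportional to a constant $\beta_\gamma$, and observed that a decreasing radial density makes $\beta_\gamma$ positive and increasing in $\gamma$. Positivity is a local property: it says that the true shape is a local minimum of the population criterion among shapes. We ask whether positivity at all coverages is enough to make the true location and shape the *global* minimum. It is, and up to a non-degeneracy requirement it is also necessary. The resulting class includes densities with arbitrarily many modal rings and with empty annuli.

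Section 2 sets the notation and gives the identity on which the paper rests. Section 3 characterizes consistency, first for location and shape jointly and then, under scale mixtures or analyticity, for shape alone. Section 4 derives asymptotic distributions, including those on the boundary of the class. Section 5 presents examples. Proofs are in the appendices.

## 2. Elliptical densities and the MCD criterion

Throughout, the observations are i.i.d. copies of a vector $\mathbf X$ with density $\mathbf x\mapsto f\big(\{(\mathbf x-\boldsymbol\theta)'\mathbf V^{-1}(\mathbf x-\boldsymbol\theta)\}^{1/2}\big)$, where $\mathbf V$ is positive definite and $\det\mathbf V=1$. Scale is absorbed in $f$, which is only assumed measurable. The normalization of shape has no bearing on consistency.

The distance $d=\|\mathbf V^{-1/2}(\mathbf X-\boldsymbol\theta)\|$ has density $\tilde f_k(r)=\omega r^{k-1}f(r)$, where $\omega$ is the area of the unit sphere. The direction $\mathbf U=\mathbf V^{-1/2}(\mathbf X-\boldsymbol\theta)/d$ is uniform and independent of $d$. Let $r_\gamma$ be the smallest $\gamma$-quantile of $d$, and put
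$$
D(r)=\mathrm E\big[d^2\,\mathbb I[d\le r]\big],\qquad \Lambda(r)=\frac{D(r)}{r^{k+2}},
$$
$$
\beta(r)=\frac{(k+2)D(r)-r^3\tilde f_k(r)}{k(k+2)}=\frac{\omega}{k}\int_0^r u^{k+1}\{f(u)-f(r)\}\,du. \tag{1}
$$
Up to a positive factor due to the convention on scale, $\beta_\gamma:=\beta(r_\gamma)$ is the constant in Equation (3) of PVB. The function $\Lambda$ is locally absolutely continuous on $(0,\infty)$, and
$$
\Lambda'(r)=-k(k+2)\,r^{-(k+3)}\beta(r)\quad\text{a.e.} \tag{2}
$$
We use the following assumptions.

**Assumption (C).** $\beta\ge0$ almost everywhere. Equivalently, $\Lambda$ is nonincreasing.

**Assumption (C′).** $\beta\ge0$ almost everywhere, and there is no interval on which $\beta=0$ almost everywhere. Equivalently, $\Lambda$ is strictly decreasing.

**Assumption (D$_p$)**, for $p\ge0$. The function $f$ is continuous and positive near $r_\gamma$, and $\beta(r)\sim b\,|r/r_\gamma-1|^p$ as $r\to r_\gamma$, for some $b>0$.

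For absolutely continuous $f$, (1) gives $\beta'(r)=-\omega r^{k+2}f'(r)/(k(k+2))$. Thus $f$ is nonincreasing exactly when $\beta$ is nondecreasing. Assumption (C) only asks that $f(r)$ not exceed a weighted average of the values $f(u)$, $u<r$.

By affine equivariance, we take $\boldsymbol\theta=\mathbf 0$ and $\mathbf V=\mathbf I_k$ in the rest of this section and in all proofs. Let $\Xi$ be the set of pairs $\xi=(\mathbf t,\mathbf A)$ with $\mathbf t\in\mathbb R^k$, $\mathbf A$ positive definite and $\det \mathbf A=1$. Write $\xi_0=(\mathbf 0,\mathbf I_k)$ and $q_\xi(\mathbf x)=(\mathbf x-\mathbf t)'\mathbf A(\mathbf x-\mathbf t)$.

For a subsample with nonsingular covariance matrix $\mathbf S$, the average of $q_\xi$ has minimum $k(\det\mathbf S)^{1/k}$ over $\Xi$. The minimum is attained only at the mean and inverse shape of the subsample (Grübel, 1988). Hence $\hat\xi=(\hat{\boldsymbol\theta}_\gamma,\hat{\mathbf V}_\gamma^{-1})$ minimizes
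$$
L^{(n)}(\xi)=\frac1n\times\big\{\text{sum of the $\lceil n\gamma\rceil$ smallest }q_\xi(\mathbf X_i)\big\}.
$$
The population criterion is $L_\gamma(\xi)=\min\{\mathrm E[q_\xi(\mathbf X)\phi(\mathbf X)]:0\le\phi\le1,\ \mathrm E[\phi(\mathbf X)]=\gamma\}$. It has the familiar dual form (Rockafellar & Uryasev, 2000)
$$
L_\gamma(\xi)=\max_{s\ge0}\{\gamma s-G(s,\xi)\},\qquad G(s,\xi):=\mathrm E\big[(s-q_\xi(\mathbf X))_+\big], \tag{3}
$$
where the maximum is attained at any $\gamma$-quantile of $q_\xi(\mathbf X)$.

The key step is to replace $\mathbf X$ with $\mathbf X^*=\mathbf X/\sqrt Y$, where $Y$ is uniform on $(0,1)$ and independent of $\mathbf X$. This is a version of the slash construction (Rogers & Tukey, 1972).

**Proposition 2.1.** *(i) The vector $\mathbf X^*$ has density $2\Lambda(\|\mathbf x\|)/\omega$.*

*(ii) For $s>0$, $\xi=(\mathbf t,\mathbf A)$ and $\mathcal E=\{q_\xi\le s\}$,*
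$$
G(s,\xi)=s\,\mathrm P[\mathbf X^*\in\mathcal E]+\mathbf t'\mathbf A\,\mathrm E\big[(\mathbf X^*-\mathbf t)\,\mathbb I[\mathbf X^*\in\mathcal E]\big]. \tag{4}
$$

*(iii) Under Assumption (C), $G(s,\xi)\le G(s,\xi_0)$. The inequality is strict if $\xi\ne\xi_0$ and $\Lambda$ is not constant on any neighbourhood of $\sqrt s$.*

Assumption (C) therefore says that $\mathbf X^*$ is unimodal, whether or not $\mathbf X$ is. Through (4), the classical tools for unimodal laws, namely rearrangement and Anderson's inequality, can be applied to $\mathbf X^*$.

## 3. Consistency

### 3.1. Location and shape

**Theorem 3.1.** *Let $f$ be an arbitrary radial density.*

*(i) If Assumption (C) holds and $\Lambda$ is not constant on any neighbourhood of $r_\gamma$, then $(\hat{\boldsymbol\theta}_\gamma,\hat{\mathbf V}_\gamma)\to(\boldsymbol\theta,\mathbf V)$ almost surely.*

*(ii) If Assumption (C) holds and $\Lambda$ is constant on a neighbourhood of $r_\gamma$, then $(\hat{\boldsymbol\theta}_\gamma,\hat{\mathbf V}_\gamma)$ does not converge in probability to $(\boldsymbol\theta,\mathbf V)$.*

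*(iii) If Assumption (C) fails, then, for all $\gamma$ in a nonempty open set,*
$$
\liminf_{n\to\infty}\big(\|\hat{\boldsymbol\theta}_\gamma-\boldsymbol\theta\|+\|\hat{\mathbf V}_\gamma-\mathbf V\|\big)>0\quad\text{a.s.}
$$
*This conclusion holds in particular whenever $f$ is continuous near $r_\gamma$ and $\beta_\gamma<0$.*

*Consequently, $(\hat{\boldsymbol\theta}_\gamma,\hat{\mathbf V}_\gamma)$ is consistent for every $\gamma\in(0,1)$ if and only if Assumption (C′) holds.*

### 3.2. Shape at a fixed coverage

In practice one uses a single coverage, such as $0.5$ or $0.75$, and shape may be the only parameter of interest. One might hope that a weaker condition then suffices. It does not, if the estimator is to withstand contamination by rescaled observations. Call $\int\sigma^{-k}f(\cdot/\sigma)\,d\pi(\sigma)$, where $\pi$ is a probability measure on $(0,\infty)$, a *scale mixture* of $f$. All scale mixtures have the same location and shape.

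**Theorem 3.2.** *Fix $\gamma\in(0,1)$.*

*(i) If $f$ satisfies Assumption (C′), then $(\hat{\boldsymbol\theta}_\gamma,\hat{\mathbf V}_\gamma)$ is strongly consistent under every scale mixture of $f$.*

*(ii) If $f$ violates Assumption (C), then there is a three-component scale mixture of $f$ under which $\liminf_n\|\hat{\mathbf V}_\gamma-\mathbf V\|>0$ almost surely.*

Neither condition depends on $\gamma$. In this sense, trimming less does not enlarge the domain of validity of the MCD.

### 3.3. Shape at analytic densities

Theorem 3.1(iii) leaves open the possibility that the MCD selects an off-centre ellipsoid of the correct shape. The next result shows that, at analytic densities, this can only happen at exceptional coverages. Its proof uses a hyperbolic equation of the type satisfied by spherical means (John, 1955).

**Theorem 3.3.** *Assume that $\mathbf x\mapsto f(\|\mathbf x\|)$ is real-analytic on $\mathbb R^k$.*

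*(i) There is a countable set $\mathcal N$ such that, if $\gamma\notin\mathcal N$ and $\beta_\gamma<0$, then $\liminf_n\|\hat{\mathbf V}_\gamma-\mathbf V\|>0$ almost surely.*

*(ii) The estimator $\hat{\mathbf V}_\gamma$ is consistent for every $\gamma\in(0,1)$ if and only if $\beta_\gamma\ge0$ for every $\gamma\in(0,1)$.*

This has a consequence for testing. PVB reject $\mathcal H_0:\mathbf V=\mathbf V_0$ when
$$
Q_\gamma=\frac{n\hat c}{2}\Big(\mathrm{tr}\big[(\mathbf V_0^{-1}\hat{\mathbf V}_\gamma)^2\big]-\frac1k\,\mathrm{tr}^2\big[\mathbf V_0^{-1}\hat{\mathbf V}_\gamma\big]\Big)
$$
exceeds a quantile of $\chi^2_K$, with $K=k(k+1)/2-1$. Here $\hat c$ is a consistent estimator of $c_{k,\gamma}=k(k+2)\beta_\gamma^2/D_\gamma^{(4)}$, where $D_\gamma^{(4)}=\mathrm E[d^4\mathbb I[d\le r_\gamma]]$.

The constant $c_{k,\gamma}$ is blind to the sign of $\beta_\gamma$, and it is positive in the situation of Theorem 3.3(i). The bracket in $Q_\gamma$ is then eventually bounded away from zero, even though $\mathcal H_0$ is true. Thus the test rejects a true null hypothesis with probability tending to one.

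## 4. Asymptotic distributions

Let $\mathcal T$ be the space of symmetric $k\times k$ matrices with trace zero, endowed with the Frobenius norm. With $d_i$ and $\mathbf U_i$ the distance and direction of $\mathbf X_i$, put
$$
\mathbf m_n=\frac1n\sum_{i=1}^n d_i\,\mathbb I[d_i\le r_\gamma]\,\mathbf U_i,\qquad
\mathbf T_n=\frac1n\sum_{i=1}^n d_i^2\,\mathbb I[d_i\le r_\gamma]\Big(\mathbf U_i\mathbf U_i'-\frac1k\mathbf I_k\Big).
$$
By the central limit theorem, $\sqrt n\,\mathbf T_n$ converges in law to a centred Gaussian element $\mathbf Z$ of $\mathcal T$, with variance $2D_\gamma^{(4)}/(k(k+2))$ in every unit direction. Let $\lambda_\gamma=\gamma-r_\gamma\tilde f_k(r_\gamma)/k$, and define
$$
\Psi_p(\mathbf M)=\frac{k(k+2)\,b}{2^{p+1}(p+1)(p+2)}\,\mathrm E\big[|\mathbf U'\mathbf M\mathbf U|^{p+2}\big],\qquad
\mathbf N_p(\mathbf Z)=\operatorname*{arg\,min}_{\mathbf M\in\mathcal T}\big\{\Psi_p(\mathbf M)-\mathrm{tr}[\mathbf M\mathbf Z]\big\}.
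$$
The function $\Psi_p$ is strictly convex, and $\Psi_p(\mathbf M)\ge c\|\mathbf M\|^{p+2}$ for some $c>0$. So $\mathbf N_p$ is well defined and continuous.

**Theorem 4.1.** *Let Assumptions (C) and (D$_p$) hold. Then $\lambda_\gamma>0$ and, as $n\to\infty$,*
$$
\sqrt n\,\mathbf V^{-1/2}(\hat{\boldsymbol\theta}_\gamma-\boldsymbol\theta)=\lambda_\gamma^{-1}\sqrt n\,\mathbf m_n+o_{\rm P}(1),
$$
$$
n^{1/(2p+2)}\big(\mathbf V^{-1/2}\hat{\mathbf V}_\gamma\mathbf V^{-1/2}-\mathbf I_k\big)=\mathbf N_p(\sqrt n\,\mathbf T_n)+o_{\rm P}(1).
$$
*In particular, the last left-hand side converges in law to $\mathbf N_p(\mathbf Z)$.*

For $p=0$, we have $b=\beta_\gamma$, $\Psi_0(\mathbf M)=\beta_\gamma\|\mathbf M\|^2/2$ and $\mathbf N_0(\mathbf Z)=\mathbf Z/\beta_\gamma$. The Bahadur representation of PVB and the null $\chi^2_K$ limit of $Q_\gamma$ thus remain valid without unimodality. Once uniqueness is known from Proposition 2.1, this case could also be deduced from Cator & Lopuhaä (2010, 2012).

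For $p>0$, the derivative that their theory inverts is singular. Location keeps the root-$n$ rate, but shape does not. The limit is not Gaussian, because it is non-degenerate and $\|\mathbf N_p(\mathbf Z)\|\le C\|\mathbf Z\|^{1/(p+1)}$. This resembles the "smeary" limits of Fréchet means (Eltzner & Huckemann, 2019).

A smooth nonnegative $\beta$ typically has double zeros. For $p=2$, the rate is $n^{-1/6}$, and the moments of Gaussian quadratic forms give
$$
\Psi_2(\mathbf M)=\frac{b\,(\mathrm{tr}^2[\mathbf M^2]+4\,\mathrm{tr}[\mathbf M^4])}{8(k+4)(k+6)}.
$$
If $k\in\{2,3\}$, then $\mathrm{tr}[\mathbf M^4]=\mathrm{tr}^2[\mathbf M^2]/2$ on $\mathcal T$, so that
$$
\mathbf N_2(\mathbf Z)=\Big(\frac{2(k+4)(k+6)}{3b}\Big)^{1/3}\frac{\mathbf Z}{\|\mathbf Z\|^{2/3}}.
$$

## 5. Examples and final comments

*Rings and gaps.* Start from a strictly decreasing function on $[0,r_1]$, and continue it with zero on $(r_1,r_2)$. On $[r_2,r_3]$, continue with a positive constant smaller than the weighted average $(k+2)r_2^{-(k+2)}\int_0^{r_2}u^{k+1}f(u)\,du$. By (1), $\beta$ stays positive. Repeating this finitely many times and normalizing gives densities satisfying (C′) whose support has any number of components.

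*One family with three regimes.* For $k=2$ and $|\epsilon|\le1/10$, consider the positive, analytic and non-monotone densities
$$
f_\epsilon(r)\propto\frac{7r^4-(4+\epsilon)r^2+1+\epsilon}{(1+r^2)^5},\qquad\text{for which}\qquad
\beta(r)\propto\frac{r^6\{3(r^2-1)^2+2\epsilon\}}{(1+r^2)^5}.
$$

- For $\epsilon>0$, $\hat{\mathbf V}_\gamma$ is root-$n$ consistent and asymptotically normal at every coverage.
- For $\epsilon=0$, it is consistent at every coverage, but its rate is $n^{-1/6}$ at $\gamma=3/8$, where $r_\gamma=1$.
- For $\epsilon<0$, it is inconsistent at all but countably many coverages in an interval.

The value $3/8$ is not special. By (1), Assumption (C) is preserved when $f_0$ is multiplied by a nonincreasing cutoff equal to one on a neighbourhood of $[0,1]$. This moves the critical coverage to any point of $(3/8,1)$.

*A Kotz density.* For $k=2$ and $f(r)\propto r^4e^{-r^2/2}$, we have $\beta_\gamma=3\gamma-x^3(x+2)e^{-x}/4$ with $x=r_\gamma^2/2$. This starts at zero, decreases, then increases, and it is about $-0.04$ at $\gamma=1/2$. By Theorem 3.3, the MCD test rejects sphericity at this spherical law with probability tending to one, for all but countably many $\gamma\le1/2$.

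Two questions are not settled here. When (C) fails, we do not describe the full set of coverages at which the MCD remains consistent for the given $f$. We also do not know whether analyticity can be removed from Theorem 3.3(ii) when $f$ has no flat part.

## Appendix A.

This appendix proves Proposition 2.1, Theorem 3.2, and the global statements of Theorem 3.1. We write $P$ for the law of $\mathbf X$ and $P_n$ for the empirical measure. Since ellipsoids form a Vapnik–Chervonenkis class, $\sup_{\mathcal E}|P_n(\mathcal E)-P(\mathcal E)|$ is $O_{\rm P}(n^{-1/2})$ and tends to zero almost surely (van der Vaart & Wellner, 1996).

**Lemma A.1.** *The set $\Xi_\gamma$ of minimizers of $L_\gamma$ is nonempty and compact, and the distance from $\hat\xi$ to $\Xi_\gamma$ tends to zero almost surely. If $\xi=(\mathbf t,\mathbf A)\in\Xi_\gamma$ and $\mathcal E=\{q_\xi\le s\}$ has probability $\gamma$, then the conditional law of $\mathbf X$ given $\mathbf X\in\mathcal E$ has mean $\mathbf t$ and covariance matrix proportional to $\mathbf A^{-1}$.*

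*Proof.* For $c,\alpha>0$, the set $\{\xi:P(q_\xi\le c)\ge\alpha\}$ is relatively compact in $\Xi$. Indeed, thin slabs have uniformly small probability, which bounds the largest eigenvalue of $\mathbf A$. As $\det\mathbf A=1$, the smallest one is bounded away from zero. Finally, the ellipsoid must meet a fixed ball, which bounds $\mathbf t$.

If $L_\gamma(\xi)\le C$, Markov's inequality gives $P(q_\xi\le2C/\gamma)\ge\gamma/2$. The same implication holds for $L^{(n)}$ and $P_n$, and $L^{(n)}(\hat\xi)\le L^{(n)}(\xi_0)$ is almost surely bounded. Thus the sublevel sets of $L_\gamma$ are relatively compact, and $\hat\xi$ eventually stays in a fixed compact set.

On compact sets, the maximum in (3) and in its empirical version can eventually be restricted to a bounded range of $s$. Since $G(s,\xi)=\int_0^sP(q_\xi\le u)\,du$, the function $L_\gamma$ is continuous, and $L^{(n)}\to L_\gamma$ uniformly on compact sets, almost surely. This proves the first assertion.

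For the second one, note that $\int_{\mathcal E}q_{\xi'}\,dP\ge L_\gamma(\xi')\ge L_\gamma(\xi)=\int_{\mathcal E}q_\xi\,dP$ for every $\xi'$. So $\xi$ minimizes $\xi'\mapsto\int_{\mathcal E}q_{\xi'}\,dP$, which identifies it as stated. □

**Proof of Proposition 2.1.** (i) The density of $\mathbf X^*$ at $\mathbf x$ is
$$
\int_0^1y^{k/2}f(\sqrt y\,\|\mathbf x\|)\,dy=2\|\mathbf x\|^{-(k+2)}\int_0^{\|\mathbf x\|}u^{k+1}f(u)\,du=\frac2\omega\Lambda(\|\mathbf x\|).
$$

(ii) Let $g=(s-q_\xi)_+$ and $\mathbf x\ne\mathbf 0$. The map $y\mapsto y\,g(\mathbf x/\sqrt y)$ is Lipschitz on $(0,1]$ and vanishes near zero. Except for at most two values of $y$, its derivative is $g(\mathbf z)-\frac12\mathbf z'\nabla g(\mathbf z)$, evaluated at $\mathbf z=\mathbf x/\sqrt y$. Moreover,
$$
g(\mathbf z)-\tfrac12\mathbf z'\nabla g(\mathbf z)=\{s+\mathbf t'\mathbf A(\mathbf z-\mathbf t)\}\,\mathbb I[\mathbf z\in\mathcal E].
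$$
Integrating over $y\in(0,1)$, and then over $\mathbf x$ with respect to $P$, yields (4).

(iii) We use the theorem of Anderson (1955): if $\phi\ge0$ is integrable and even, with convex upper level sets, and if $C$ is a symmetric convex set, then $a\mapsto\int_{C+a\mathbf t}\phi$ is nonincreasing on $[0,\infty)$. Under (C), this applies to the density of $\mathbf X^*$. Therefore
$$
\psi(a)=\mathrm E\big[(s-q_{(a\mathbf t,\mathbf A)}(\mathbf X^*))_+\big]=\int_0^s\mathrm P\big[q_{(a\mathbf t,\mathbf A)}(\mathbf X^*)\le u\big]\,du
$$
is nonincreasing. By dominated convergence, the last term in (4) equals $\psi'(1)/2$, so it is nonpositive.

Next, let $\rho=\sqrt s$ and $\mathcal B=\{\|\mathbf x\|\le\rho\}$. The sets $\mathcal B$ and $\mathcal E$ have the same volume, so
$$
\frac\omega2\big(\mathrm P[\mathbf X^*\in\mathcal B]-\mathrm P[\mathbf X^*\in\mathcal E]\big)=\int_{\mathcal B\setminus\mathcal E}\{\Lambda(\|\mathbf x\|)-\Lambda(\rho)\}\,d\mathbf x+\int_{\mathcal E\setminus\mathcal B}\{\Lambda(\rho)-\Lambda(\|\mathbf x\|)\}\,d\mathbf x\ge0 .
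$$
Since $G(s,\xi_0)=s\,\mathrm P[\mathbf X^*\in\mathcal B]$, the inequality follows.

If $\xi\ne\xi_0$, both domains of integration have positive volume. If $\Lambda$ is not constant on any neighbourhood of $\rho$, then either $\Lambda>\Lambda(\rho)$ on $(0,\rho)$ or $\Lambda<\Lambda(\rho)$ on $(\rho,\infty)$. One of the two integrals is then positive. □

For centred ellipsoids, (4) takes a simple form. Let $H(v)=\mathrm P[\|\mathbf X^*\|^k\le v]$ and $w_{\mathbf A}=(\mathbf U'\mathbf A\mathbf U)^{-k/2}$. Then
$$
G(r^2,(\mathbf 0,\mathbf A))=r^2\,\mathrm E[H(r^kw_{\mathbf A})],\qquad \mathrm E[w_{\mathbf A}]=1,\qquad H'(v)=\frac2k\Lambda(v^{1/k}). \tag{A.1}
$$
The middle identity is the polar formula for the volume of $\{\mathbf x'\mathbf A\mathbf x\le1\}$.

**Lemma A.2.** *If Assumption (C) fails, there exist $s>0$ and $\xi_1=(\mathbf 0,\mathbf A)\in\Xi$ such that $\delta:=G(s,\xi_1)-G(s,\xi_0)>0$ and $\gamma_0:=P(q_{\xi_1}\le s)\in(0,1)$.*

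*Proof.* By (A.1), $H$ is not concave. So there is an interval $[v_1,v_2]\subset(0,\infty)$, with chord $\ell$, on which $H-\ell$ has a negative minimum. Let $v\in(v_1,v_2)$ be the smallest minimizer.

For $\mathbf A\neq\mathbf I_k$ close to $\mathbf I_k$, the variable $vw_{\mathbf A}$ takes its values in $[v_1,v_2]$. It has mean $v$ and is smaller than $v$ with positive probability. Hence $\mathrm E[H(vw_{\mathbf A})]>H(v)$, which gives $\delta>0$ for $s=v^{2/k}$.

Since $G(s,\xi_1)>0$, we have $\gamma_0>0$. If $\gamma_0$ were equal to one, we would have
$$
G(s,\xi_1)=s-\frac{\mathrm{tr}\,\mathbf A}{k}\,\mathrm E[d^2]\le s-\mathrm E[d^2]\le G(s,\xi_0),
$$
which contradicts $\delta>0$. □

**Proof of Theorem 3.1.** (i) Take $s=r_\gamma^2$ and $\xi\ne\xi_0$. By (3) and Proposition 2.1(iii),
$$
L_\gamma(\xi)\ge\gamma s-G(s,\xi)>\gamma s-G(s,\xi_0)=L_\gamma(\xi_0).
$$
So $\Xi_\gamma=\{\xi_0\}$, and Lemma A.1 applies.

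(iii) In the notation of Lemma A.2,
$$
L_{\gamma_0}(\xi_1)=\gamma_0s-G(s,\xi_1)<\gamma_0s-G(s,\xi_0)\le L_{\gamma_0}(\xi_0).
$$
Both ends are continuous in the coverage. Hence $\xi_0\notin\Xi_\gamma$ for all $\gamma$ near $\gamma_0$, and Lemma A.1 gives the claim.

Part (ii) and the last sentence of (iii) rely on local expansions and are proved in Appendix B.

It remains to check the final equivalence when (C) holds and (C′) fails. Then $\Lambda$ is constant on some interval. The constant is positive, because $\Lambda$ is nonincreasing and positive for large $r$. So $f$ is a.e. equal to a positive constant there. Any interior point of this interval is $r_\gamma$ for some $\gamma\in(0,1)$, and (ii) applies. □

**Proof of Theorem 3.2.** (i) The function $\Lambda$ of the mixture is $\int\sigma^{-k}\Lambda(\cdot/\sigma)\,d\pi(\sigma)$. It is finite and strictly decreasing, so Theorem 3.1(i) applies.

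(ii) Take $s,\xi_1,\delta,\gamma_0$ from Lemma A.2, and let $\tau=\min(\sqrt s,\delta/(4\sqrt s))$. Choose $\varepsilon>0$ so small that $a_0=\gamma-\varepsilon\gamma_0$ lies in $(0,1-\varepsilon)$ and $\varepsilon s\le a_0\tau^2$. With $P_\sigma$ the law of $\sigma\mathbf X$, consider
$$
R=aP_\sigma+\varepsilon P+(1-a-\varepsilon)P_{1/\sigma}.
$$
For small $\sigma$, the linear equation $R(q_{\xi_1}\le s)=\gamma$ determines $a$, and $a\to a_0$ as $\sigma\to0$. Write $G_R$ for the function $G$ computed under $R$.

The map $\mathbf x\mapsto(s-\|\mathbf x-\mathbf t\|^2)_+$ is bounded by $s$ and is $2\sqrt s$-Lipschitz. Also, $P$ gives uniformly small mass to small balls. Hence, as $\sigma\to0$,
$$
G_R(s,(\mathbf t,\mathbf I_k))\to a_0(s-\|\mathbf t\|^2)_++\varepsilon G(s,(\mathbf t,\mathbf I_k))\quad\text{uniformly in }\mathbf t.
$$
For $\|\mathbf t\|\le\tau$, this limit is at most $a_0s+\varepsilon G(s,\xi_0)+\varepsilon\delta/2$. For $\|\mathbf t\|>\tau$, it is at most $a_0s-a_0\tau^2+\varepsilon s\le a_0s$. On the other hand,
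$$
G_R(s,\xi_1)\to a_0s+\varepsilon G(s,\xi_0)+\varepsilon\delta.
$$
For small $\sigma$, we thus have $\sup_{\mathbf t}G_R(s,(\mathbf t,\mathbf I_k))<G_R(s,\xi_1)$.

Under $R$, the number $s$ is a $\gamma$-quantile of $q_{\xi_1}$. So (3) gives $L_\gamma(\mathbf t,\mathbf I_k)>L_\gamma(\xi_1)$ for every $\mathbf t$. No element of $\Xi_\gamma$ has shape $\mathbf I_k$, and Lemma A.1 concludes. □

## Appendix B.

Throughout this appendix, $f$ is continuous and positive near $r_\gamma$. We parametrize $\xi=(\mathbf t,e^{-\mathbf M})$ by $\eta=(\mathbf t,\mathbf M)\in\mathbb R^k\times\mathcal T$, and write $L=L_\gamma$. For small $\eta$, the $\gamma$-quantile $s(\eta)$ of $q_\eta(\mathbf X)$ is unique and continuous in $\eta$, with $s(0)=r_\gamma^2$. By (3), for small $\eta,\eta'$,
$$
G(s(\eta),\eta)-G(s(\eta),\eta')\le L(\eta')-L(\eta)\le G(s(\eta'),\eta)-G(s(\eta'),\eta'). \tag{B.1}
$$

**Lemma B.1.** *(i) As $\eta\to0$, $L(\mathbf t,\mathbf M)-L(\mathbf 0,\mathbf M)=(\lambda_\gamma+o(1))\|\mathbf t\|^2$.*

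*(ii) For small $\mathbf M\neq\mathbf 0$, the difference $L(\mathbf 0,\mathbf M)-L(0)$ is negative if $\beta_\gamma<0$, and zero if $\beta$ vanishes near $r_\gamma$. Under Assumption (D$_p$), it equals $(1+o(1))\Psi_p(\mathbf M)$ as $\mathbf M\to\mathbf 0$.*

*Proof.* (i) With $\mathbf A=e^{-\mathbf M}$ and $\mathcal E=\{q_\eta\le s\}$, we have $\nabla_{\mathbf t}G=2\mathbf A\int_{\mathcal E}(\mathbf x-\mathbf t)f(\|\mathbf x\|)\,d\mathbf x$. Near $(s,\eta)=(r_\gamma^2,0)$, the density is continuous around $\partial\mathcal E$. Writing $\boldsymbol\nu$ for the outer normal, we get
$$
\nabla^2_{\mathbf t}G=-2P(\mathcal E)\mathbf A+2\mathbf A\int_{\partial\mathcal E}(\mathbf x-\mathbf t)\boldsymbol\nu'f(\|\mathbf x\|)\,dS .
$$
This is continuous in $(s,\eta)$ and equals $-2\lambda_\gamma\mathbf I_k$ at $(r_\gamma^2,0)$. Since $G$ is even in $\mathbf t$, Taylor's formula and (B.1) give the claim.

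(ii) By (2) and (A.1), $H''(r^k)=-2(k+2)k^{-1}\beta(r)\,r^{-2k-2}$ for $r$ near $r_\gamma$. Put
$$
w=(\mathbf U'e^{-\mathbf M}\mathbf U)^{-k/2}=1+\tfrac k2\mathbf U'\mathbf M\mathbf U+O(\|\mathbf M\|^2).
$$
As $\mathrm E[w]=1$, Taylor's formula in (A.1) yields
$$
\Delta(r,\mathbf M):=G(r^2,0)-G(r^2,(\mathbf 0,\mathbf M))=\frac{2(k+2)}k\,\mathrm E\Big[\int_1^w(w-z)\,\beta(rz^{1/k})\,z^{-2-2/k}\,dz\Big]. \tag{B.2}
$$
By (B.1), $L(\mathbf 0,\mathbf M)-L(0)$ lies between $\Delta(r_\gamma,\mathbf M)$ and $\Delta(r_{\mathbf M},\mathbf M)$, where $r_{\mathbf M}^2=s(\mathbf 0,\mathbf M)$. This proves the first two claims.

Let $F$ be the distribution function of $d$. Since $\mathrm E[\mathbf U'\mathbf M\mathbf U]=0$,
$$
0=\mathrm E[F(r_{\mathbf M}w^{1/k})]-F(r_\gamma)=\tilde f_k(r_\gamma)(r_{\mathbf M}-r_\gamma)+o(|r_{\mathbf M}-r_\gamma|+\|\mathbf M\|).
$$
Hence $r_{\mathbf M}-r_\gamma=o(\|\mathbf M\|)$. Under (D$_p$), for both $r=r_\gamma$ and $r=r_{\mathbf M}$, it follows that
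$$
\beta(rz^{1/k})=bk^{-p}|z-1|^p+o(\|\mathbf M\|^p),
$$
uniformly for $z$ between $1$ and $w$. Finally, $\int_1^w(w-z)|z-1|^p\,dz=|w-1|^{p+2}/((p+1)(p+2))$. Substituting in (B.2) gives $\Psi_p(\mathbf M)+o(\|\mathbf M\|^{p+2})$ for both values of $r$. □

**Lemma B.2.** *Let $\delta_n\to0$. Uniformly in $\eta=(\mathbf t,\mathbf M)$ and $\eta'=(\mathbf t',\mathbf M')$ of norm at most $\delta_n$,*
$$
L^{(n)}(\eta')-L^{(n)}(\eta)=L(\eta')-L(\eta)-2\langle\mathbf t'-\mathbf t,\mathbf m_n\rangle-\mathrm{tr}[(\mathbf M'-\mathbf M)\mathbf T_n]+o_{\rm P}(n^{-1/2})\|\eta'-\eta\|.
$$

*Proof.* Let $\dot q_\eta$ be the gradient of $q_\eta$ with respect to $\eta$, so that
$$
\dot q_0(\mathbf x)=-\big(2\mathbf x,\ \mathbf x\mathbf x'-\|\mathbf x\|^2\mathbf I_k/k\big).
$$
Put $\mathcal E_\eta=\{q_\eta\le s(\eta)\}$ and $\hat{\mathcal E}_\eta=\{q_\eta\le\hat s(\eta)\}$, where $\hat s(\eta)$ is the $\lceil n\gamma\rceil$th smallest $q_\eta(\mathbf X_i)$. All remainders below are uniform in $\|\eta\|\le\delta_n$.

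By the definition of $L$ as a minimum, $L(\eta')-L(\eta)$ lies between the integrals of $q_{\eta'}-q_\eta$ over $\mathcal E_{\eta'}$ and over $\mathcal E_\eta$. Hence $L$ has gradient $\int_{\mathcal E_\eta}\dot q_\eta\,dP$.

Almost surely, no quadric contains more than $k(k+3)/2$ observations, so $P_n(\hat{\mathcal E}_\eta)=\gamma+O(1/n)$. As $\hat{\mathcal E}_\eta$ and $\mathcal E_\eta$ are nested, we obtain
$$
P(\hat{\mathcal E}_\eta\triangle\mathcal E_\eta)=O_{\rm P}(n^{-1/2}),\qquad \hat s(\eta)=r_\gamma^2+o_{\rm P}(1).
$$

Along a segment, $L^{(n)}$ is the minimum of finitely many smooth functions. It is therefore Lipschitz, and almost everywhere its derivative is that of any function attaining the minimum. This derivative is the directional component of $\int_{\hat{\mathcal E}_\eta}\dot q_\eta\,dP_n+O_{\rm P}(1/n)$. Now write
$$
\int_{\hat{\mathcal E}_\eta}\dot q_\eta\,dP_n-\nabla L(\eta)=\int_{\hat{\mathcal E}_\eta}\dot q_\eta\,d(P_n-P)+\Big(\int_{\hat{\mathcal E}_\eta}-\int_{\mathcal E_\eta}\Big)\dot q_\eta\,dP. \tag{B.3}
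$$

For $(s,\eta)$ near $(r_\gamma^2,0)$, the components of $\dot q_\eta\,\mathbb I[q_\eta\le s]$ are uniformly bounded products of a quadratic polynomial and the indicator of an ellipsoid. They form a Donsker class (van der Vaart & Wellner, 1996, Sections 2.6 and 2.10), and they depend continuously on $(s,\eta)$ in $L^2(P)$. By asymptotic equicontinuity, the first term on the right of (B.3) is $-(2\mathbf m_n,\mathbf T_n)+o_{\rm P}(n^{-1/2})$.

In the second term, substitute $\mathbf x=\mathbf t+e^{\mathbf M/2}\mathbf y$, which has Jacobian one. The domain becomes a spherical shell of volume $O_{\rm P}(n^{-1/2})$ shrinking to $\{\|\mathbf y\|=r_\gamma\}$. On this shell, the integrand is $f(r_\gamma)\dot q_0(\mathbf y)+o_{\rm P}(1)$. Since $\dot q_0$ integrates to zero over every centred sphere, this term is $o_{\rm P}(n^{-1/2})$.

Integrating along the segment from $\eta$ to $\eta'$ completes the proof. □

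**End of the proof of Theorem 3.1.** If $\beta_\gamma<0$, then $f(r_\gamma)>0$ by (1). Lemma B.1(ii) gives $\xi_0\notin\Xi_\gamma$, which proves the last sentence of (iii).

For (ii), we may modify $f$ on a null set so that, near $r_\gamma$, it is a positive constant and $\beta=0$. Suppose that the estimator $\hat\eta$ tends to zero in probability, and choose $\delta_n\to0$ with $\|\hat\eta\|=o_{\rm P}(\delta_n)$. By (3) and Proposition 2.1(iii), $L\ge L(0)$. So Lemma B.2 gives
$$
L^{(n)}(\hat\eta)-L^{(n)}(0)\ge-o_{\rm P}(\delta_nn^{-1/2}).
$$
At $\eta_n=(\mathbf 0,\delta_n\mathbf T_n/\|\mathbf T_n\|)$, Lemmas B.1(ii) and B.2 give
$$
L^{(n)}(\eta_n)-L^{(n)}(0)=-\delta_n\|\mathbf T_n\|+o_{\rm P}(\delta_nn^{-1/2}).
$$
Since $\sqrt n\|\mathbf T_n\|$ converges in law to $\|\mathbf Z\|>0$, we have $L^{(n)}(\eta_n)<L^{(n)}(\hat\eta)$ with probability tending to one. This contradicts the definition of $\hat\eta$. □

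**Proof of Theorem 4.1.** Under (C) and (D$_p$), $\Lambda$ is nonincreasing, and it is strictly decreasing near $r_\gamma$. Integrating by parts, and then using $\beta_\gamma\ge0$,
$$
\gamma=\int_0^{r_\gamma}u^{-2}\,dD(u)=r_\gamma^k\Lambda(r_\gamma)+2\int_0^{r_\gamma}u^{k-1}\Lambda(u)\,du>\frac{k+2}k\,r_\gamma^k\Lambda(r_\gamma)\ge\frac{r_\gamma\tilde f_k(r_\gamma)}k .
$$
So $\lambda_\gamma>0$.

By Theorem 3.1(i), $\hat\eta=(\hat{\mathbf t},\hat{\mathbf M})\to0$. Put $a_n=n^{-1/(2p+2)}$, and choose $\delta_n\to0$ with $\|\hat\eta\|+a_n=o_{\rm P}(\delta_n)$. By Lemmas B.1(i) and B.2, uniformly in $\|\mathbf t\|\le\delta_n/2$,
$$
L^{(n)}(\mathbf t,\hat{\mathbf M})-L^{(n)}(\mathbf 0,\hat{\mathbf M})=(\lambda_\gamma+o_{\rm P}(1))\|\mathbf t\|^2-2\langle\mathbf t,\mathbf m_n\rangle+o_{\rm P}(n^{-1/2})\|\mathbf t\|.
$$
The left-hand side is minimized at $\hat{\mathbf t}$. Comparison with $\mathbf t=\mathbf 0$ gives $\hat{\mathbf t}=O_{\rm P}(n^{-1/2})$. Comparison with $\mathbf t=\mathbf m_n/\lambda_\gamma$ then gives the representation for location.

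The same lemmas now show that, uniformly in $\|\mathbf M\|\le\delta_n/2$,
$$
L^{(n)}(\hat{\mathbf t},\mathbf M)-L^{(n)}(\hat{\mathbf t},\mathbf 0)=(1+o(1))\Psi_p(\mathbf M)-\mathrm{tr}[\mathbf M\mathbf T_n]+o_{\rm P}(n^{-1/2})\|\mathbf M\|+o_{\rm P}(n^{-1}).
$$
This is nonpositive at $\hat{\mathbf M}$. As $a_n^{p+2}=n^{-1/2}a_n\ge n^{-1}$, it follows that $\hat{\mathbf M}=O_{\rm P}(a_n)$.

Set $\mathbf M=a_n\mathbf N$ and divide by $a_n^{p+2}$. Uniformly for $\mathbf N$ in compact sets, the right-hand side becomes
$$
\Psi_p(\mathbf N)-\mathrm{tr}[\mathbf N\sqrt n\,\mathbf T_n]+o_{\rm P}(1).
$$
The minimum of $\Psi_p(\mathbf N)-\mathrm{tr}[\mathbf N\mathbf Z]$ is unique, hence well separated uniformly for $\mathbf Z$ in compact sets. Since $\sqrt n\,\mathbf T_n$ is tight, $\hat{\mathbf M}/a_n=\mathbf N_p(\sqrt n\,\mathbf T_n)+o_{\rm P}(1)$. The result follows from $\hat{\mathbf V}_\gamma=e^{\hat{\mathbf M}}$. □

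## Appendix C.

Theorem 3.3 rests on the following rigidity property.

**Lemma C.1.** *Assume that $\mathbf x\mapsto f(\|\mathbf x\|)$ is real-analytic. Then only countably many pairs $(\tau,\rho)\in(0,\infty)^2$ have the following property: conditionally on lying in a ball of radius $\rho$ whose centre $\mathbf t$ has norm $\tau$, the vector $\mathbf X$ has mean $\mathbf t$ and a covariance matrix proportional to $\mathbf I_k$.*

*Proof.* Let
$$
\Gamma(\mathbf t,\rho)=\mathrm E\big[(\rho^2-\|\mathbf X-\mathbf t\|^2)_+^2\big]=\rho^{k+4}\int_{\|\mathbf y\|\le1}(1-\|\mathbf y\|^2)^2f(\|\mathbf t+\rho\mathbf y\|)\,d\mathbf y .
$$
This function is analytic, and it is invariant under rotations of $\mathbf t$. For $\mathbf t=\tau\mathbf e$ with $\|\mathbf e\|=1$, we may therefore write $\nabla_{\mathbf t}\Gamma=W(\tau,\rho)\,\mathbf t$, where $W$ is analytic on $\mathbb R\times(0,\infty)$ and even in $\tau$.

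Let $\mathcal B$ be the ball with centre $\mathbf t$ and radius $\rho$. Differentiating under the expectation gives
$$
W_\rho\,\mathbf t=8\rho\int_{\mathcal B}(\mathbf x-\mathbf t)\,dP, \tag{C.1}
$$
$$
W\mathbf I_k+\tau W_\tau\,\mathbf e\mathbf e'=\int_{\mathcal B}\big\{8(\mathbf x-\mathbf t)(\mathbf x-\mathbf t)'-4(\rho^2-\|\mathbf x-\mathbf t\|^2)\mathbf I_k\big\}\,dP .
$$
Since $k\ge2$, every pair with the stated property is a critical point of $W$. We show that $W$ has only countably many critical points in $(0,\infty)^2$.

*Step 1: a hyperbolic equation.* Both $\Delta_{\mathbf t}\Gamma$ and $\Gamma_{\rho\rho}-(k+3)\Gamma_\rho/\rho$ are equal to
$$
\int_{\mathcal B}\big\{8\|\mathbf x-\mathbf t\|^2-4k(\rho^2-\|\mathbf x-\mathbf t\|^2)\big\}\,dP.
$$
Taking the gradient of this equality in $\mathbf t$ yields, for $\tau>0$,
$$
W_{\tau\tau}+\frac{k+1}\tau W_\tau=W_{\rho\rho}-\frac{k+3}\rho W_\rho . \tag{C.2}
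$$
Constants solve (C.2), and its characteristics are the lines $\rho=c\pm\tau$.

*Step 2: there is no $c\in\mathbb R$ such that $W_\rho(\tau,c+\tau)=0$ for all large $\tau$.* As $\tau\to\infty$, the balls $\mathcal B_\tau$ with centre $\tau\mathbf e$ and radius $c+\tau$ increase to a half-space, up to its boundary. This half-space has positive probability, since an analytic density is positive almost everywhere.

If $W_\rho(\tau,c+\tau)=0$, then (C.1) gives $P(\mathcal B_\tau)=\int_{\mathcal B_\tau}(\mathbf e'\mathbf x/\tau)\,dP$. For large $\tau$, the integrand is bounded by $3$ on $\mathcal B_\tau$, and it tends to zero pointwise. So $P(\mathcal B_\tau)\to0$, a contradiction. In particular, $W$ is not constant.

*Step 3: conclusion.* Suppose that $W$ has uncountably many critical points in $(0,\infty)^2$. As $W$ is analytic and not constant, at each of them some partial derivative of $W$ vanishes and has a nonzero gradient. The critical points are thus covered by countably many compact regular analytic arcs in $(0,\infty)^2$. One of these arcs contains infinitely many critical points. By analyticity, $\nabla W=0$ on the whole arc, and so $W$ is constant on it.

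If this arc were non-characteristic at some point, uniqueness in the Cauchy–Kovalevskaya theorem for (C.2) would make $W$ constant near that point, and hence everywhere. This is excluded by Step 2. The arc is therefore a segment of a line $\rho=c\pm\tau$.

By analyticity, $W_\rho$ vanishes on the entire part of that line lying in $\mathbb R\times(0,\infty)$. Since $W$ is even in $\tau$, either sign gives $W_\rho(\tau,c+\tau)=0$ for all large $\tau$. This contradicts Step 2. □

**Proof of Theorem 3.3.** (i) Let $\mathcal N$ be the set of probabilities of the balls in Lemma C.1. Such a probability depends only on $(\tau,\rho)$, so $\mathcal N$ is countable. If $\gamma\notin\mathcal N$, Lemma A.1 shows that $\Xi_\gamma$ contains no point $(\mathbf t,\mathbf I_k)$ with $\mathbf t\ne\mathbf 0$. If moreover $\beta_\gamma<0$, Lemma B.1(ii) shows that $\xi_0\notin\Xi_\gamma$. The conclusion follows from Lemma A.1.

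(ii) Since $f$ is positive almost everywhere, $\gamma\mapsto r_\gamma$ is a homeomorphism from $(0,1)$ onto $(0,\infty)$. Suppose that $\beta_\gamma\ge0$ for all $\gamma$, so that (C) holds. If $\Lambda$ were constant on an interval, $f$ would be constant there, hence everywhere, which is impossible for a density. So (C′) holds, and Theorem 3.1(i) gives consistency.

Otherwise, $\beta_\gamma<0$ on an open interval of coverages. This interval is not contained in $\mathcal N$, and (i) applies. □
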